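# Champion trees of encoded Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Is a change of regime in the likelihood of the champion trees evidence of a finite context tree?* Galves, Galves, García, Garcia and Leonardi proved that a finite tree produces such a change, and used it to select models for encoded texts. An encoding, however, usually gives a Markov chain an infinite context tree. We prove the converse for every encoding of every finite irreducible Markov chain. In a sample of size $n$, the largest ratio between consecutive slopes of the likelihood curve is $n^{1-o(1)}$ if the tree is finite and $O(\log^3 n)$ if it is not. We also determine what replaces the change of regime. The tree selected by the BIC grows either like an integer power of $\log n$ or polynomially in $n$. For almost every hidden Markov model, and for every penalty constant, its size is of exact order $(n/\log n)^s$, where $s\in(0,1)$ is the zero of an explicit pressure function.

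## 1. Introduction

We prove three things about the champion trees of an encoded Markov chain. First, they show a change of regime only if the context tree is finite. Second, when the tree is infinite, they follow one of two growth laws. Third, the tree selected by the Bayesian information criterion (BIC) follows the same law, whatever the penalty constant.

Champion trees were introduced by Galves et al. (2012) for model selection among the context tree models of Rissanen (1983). They are the trees selected by the BIC as its constant varies. Suppose that the source has a finite context tree. By Theorem 7 of that article, the log-likelihood gains along the champion trees are of order $n$ up to the true tree and $O(\log n)$ after it. The smallest maximizer criterion chooses the tree at which this happens.

An application uses this implication backwards: one sees a bend in the likelihood curve and reports the tree at the bend. Moreover, the data of Galves et al. are encoded, each syllable of a text being reduced to two binary features. Even if the syllables formed a Markov chain, the encoded sequence would typically have an infinite context tree. No fixed tree could then remain at a change of regime. But there might be a sharp bend at a tree that moves with $n$, and a single sample would not reveal the movement. We show that this cannot happen.

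Earlier work on infinite trees addresses other questions. Csiszár and Talata (2006) proved that the BIC recovers each fixed truncation of the tree, and Garivier and Leonardi (2011) gave finite-sample bounds. Garivier and Lerasle (2011) obtained oracle inequalities for mixing sources and large penalty constants. These results do not describe the successive slopes of the likelihood curve, or give the order of growth of the selected tree.

The main step is to show that the gain from splitting a context is always matched, up to a constant factor, by a deeper split at bounded distance. Individual gains may vanish or be extremely small through cancellation, but all the neighboring deeper gains cannot be. No positivity assumption is needed. This matters because encoded texts have forbidden transitions.

Section 2 presents the sources. Sections 3 and 4 state the results on the change of regime and on the size of the trees. Examples are given in Section 5, a discussion in Section 6 and the proofs in the Appendix.

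## 2. Encoded chains

Let $A$ be an alphabet with $m\ge2$ letters. Words are written in time order and may be empty. The symbols $C$ and $\kappa$ denote large and small positive constants, which depend on the source and may change from line to line. We write $\asymp$ for equality up to such constants.

**Definition 1.** An *encoded chain* is a process $X_t=f(Z_t)$ with values in $A$, where $(Z_t)_{t\in\mathbb Z}$ is a stationary irreducible Markov chain on a finite set.

This class contains hidden Markov models with random emissions, as well as encodings that read several consecutive symbols. Let $Q$ be the transition matrix of $Z$ and $\pi$ its invariant law. Put $M_a(i,j)=Q(i,j)\mathbf 1\{f(j)=a\}$ and $M_w=M_{w_1}\cdots M_{w_k}$. The probability of the word $w$ is $P(w)=\pi M_w\mathbf 1$. Since $\pi$ is positive,
$$M_v\mathbf 1\le CP(v)\mathbf 1,\qquad P(uv)\le CP(u)P(v).\tag{1}$$

Restricting to an invariant subspace and taking a quotient gives a *reduced* representation $P(w)=\alpha R_w\omega$ in some dimension $r$. This means that the rows $\alpha R_u$ and the columns $R_v\omega$ both span $\mathbb R^r$ [see Heller (1965)]. Let $W_w=\wedge^2R_w$ be the matrix of $2\times2$ minors of $R_w$, so that $W_{uv}=W_uW_v$. Using the operator norm, define
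$$\psi(w)=\frac{\|W_w\|^2}{P(w)^3}.$$
If $P(w)=0$, then $R_w=0$ and we set $\psi(w)=0$.

The following conditions are assumed only where stated.

**(B)** $P(uv)\ge\kappa P(u)P(v)$ whenever $P(uv)>0$.

**(I)** In a simultaneous block triangular form of $(W_a)_{a\in A}$ with irreducible diagonal blocks, only one diagonal block is nonzero.

Condition (B) holds when $Q$ is positive, but it also allows forbidden words. Both conditions hold for almost every hidden Markov model (Section 5).

## 3. Champion trees and the change of regime

We describe a tree by its inner nodes. Thus a *tree* is a finite set $S$ of words that is closed under taking suffixes. Its contexts are the leaves of the complete $m$-ary tree with inner nodes $S$, and there are $1+(m-1)|S|$ of them.

Let $\varphi(x,y)=x\log(x/y)-x+y$, with $\varphi(0,y)=y$. For a nonnegative table $T=(T_{ab})_{a,b\in A}$, put
$$G(T)=\sum_{a,b}\varphi\Big(T_{ab},\frac{T_{a\cdot}T_{\cdot b}}{T_{\cdot\cdot}}\Big),\qquad G(0)=0,$$
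where dots denote sums. This is $T_{\cdot\cdot}$ times the mutual information of the normalized table.

We observe $X_{1-d}^n$ and allow contexts of length at most $d=d_n$. Unless stated otherwise, **we assume that $d_n/\log n\to\infty$.** Let $N_n(v)$ be the number of occurrences of $v$ ending at a time in $\{1,\dots,n\}$. The *sample gain* and the *gain* of $w$ are
$$\hat g_n(w)=G\big((N_n(awb))_{a,b}\big),\qquad g(w)=G\big((P(awb))_{a,b}\big).$$
The maximal log-likelihood of $S$ exceeds that of the root model by $\sum_{w\in S}\hat g_n(w)$. By the chain rule, $\sum_wg(w)\le\log m$, and
$$\Delta(S)=\sum_{w\notin S}g(w)$$
is the Kullback–Leibler rate between the source and its best approximation with tree $S$.

**Definition 2.** For $\ell>0$, the *champion tree* $\hat S_n(\ell)$ is the smallest maximizer of $\sum_{w\in S}(\hat g_n(w)-\ell)$ among trees whose words are shorter than $d$. For $\lambda>0$, the *population champion tree* $S(\lambda)$ is the smallest maximizer of $\sum_{w\in S}(g(w)-\lambda)$ among all trees.

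The BIC with constant $c$ and $m-1$ parameters per context corresponds to $\ell=c(m-1)^2\log n$. Both families of trees are nested [Breiman et al. (1984), Galves et al. (2012)]. As $\lambda\downarrow0$, the tree $S(\lambda)$ increases to
$$S^*=\{w:\ g(uw)>0\text{ for some }u\},$$
the set of inner nodes of the context tree of the source. This set is finite exactly when $X$ is a Markov chain of finite order.

Each champion tree is selected on an interval of values of $\ell$. If we plot the log-likelihood of the champion trees against $|S|$, the endpoints of that interval are the slopes on the two sides of the tree. Their ratio measures the change of regime.

**Definition 3.** The *sharpness* of a champion tree $S$ is the supremum of $\ell/\ell'$ over all $\ell,\ell'\in[1,n]$ with $\hat S_n(\ell)=\hat S_n(\ell')=S$. It is $1$ if there is no such pair.

Our first theorem says that consecutive population slopes have bounded ratios.

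**Theorem 4.** *For every encoded chain with $S^*$ infinite, there is a constant $K>1$ such that $S(\lambda/K)\ne S(\lambda)$ for all $0<\lambda\le1$.*

The next theorem transfers this to the sample.

**Theorem 5.** *Let $X$ be an encoded chain and $0<\varepsilon\le1/2$. There is a constant $C$ such that the following hold almost surely for all large $n$.*

1. *For all $\ell\ge C\log^3n$,*
$$S\big((1+\varepsilon)\ell/n\big)\subset\hat S_n(\ell)\subset S\big((1-\varepsilon)\ell/n\big).$$
2. *If $S^*$ is finite, it is a champion tree of sharpness at least $n/(C\log^3n)$. Every other champion tree has sharpness at most $C\log^3n$.*
3. *If $S^*$ is infinite, every champion tree has sharpness at most $C\log^3n$.*

This gives a version of the smallest maximizer criterion that checks its own hypothesis. *Report the sharpest champion tree if its sharpness exceeds $\sqrt n$, and otherwise report that the context tree is infinite.* For every encoded chain, the answer is almost surely correct for all large $n$. The rule fits no hidden chain and needs no bound on the number of hidden states.

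## 4. The size of the champion trees

Let $\gamma(k)$ be the number of words in $S^*$ of length at most $k$, and put
$$s=\inf\Big\{\sigma>0:\ \sum_wg(w)^\sigma<\infty\Big\}.$$

**Theorem 6.** *Every encoded chain with $S^*$ infinite is in one of the following two cases, where $\lambda\downarrow0$.*

1. *Polynomial case. For some integer $j\ge1$, we have $\gamma(k)\asymp k^j$ and $|S(\lambda)|\asymp(\log(1/\lambda))^j$.*
2. *Exponential case. The function $\gamma$ grows exponentially, and*
$$0<\liminf\frac{\log|S(\lambda)|}{\log(1/\lambda)}\le\limsup\frac{\log|S(\lambda)|}{\log(1/\lambda)}=s<1.$$

**Theorem 7.** *Assume the exponential case and (B).*

1. *We have $|S(\lambda)|=\lambda^{-s+o(1)}$, and $s$ is the unique positive zero of*
$$\Pi(\sigma)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}\psi(w)^\sigma .$$
2. *If (I) also holds, then*
$$|S(\lambda)|\asymp\lambda^{-s},\qquad\min_{|S|\le k}\Delta(S)\asymp k^{1-1/s}.$$

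The BIC penalty lies below the range of Theorem 5(1). Nevertheless, the same laws hold for it.

**Theorem 8.** *Let $X$ be an encoded chain with $S^*$ infinite. Fix $c>0$ and $0<\varepsilon\le1/2$. Put $\lambda_n=c(m-1)^2(\log n)/n$, and let $\hat S_n=\hat S_n(n\lambda_n)$ be the BIC tree. The following bounds on $|\hat S_n|$ hold with probability tending to one.*

1. *In the polynomial case, $|\hat S_n|\asymp(\log n)^j$.*
2. *In the exponential case, $n^\kappa\le|\hat S_n|\le n^{s+\varepsilon}$. Under (B), also $|\hat S_n|\ge n^{s-\varepsilon}$.*
3. *In the exponential case under (B) and (I), $|\hat S_n|\asymp(n/\log n)^s$. More precisely,*
$$\mathbb E\big|S((1+\varepsilon)\lambda_n)\setminus\hat S_n\big|+\mathbb E\big|\hat S_n\setminus S((1-\varepsilon)\lambda_n)\big|=o(\lambda_n^{-s}).$$

The proofs of Theorems 4–8 are in the Appendix.

## 5. Examples

In the first two examples, $Y$ is the symmetric binary Markov chain with second eigenvalue $\theta\in(0,1)$.

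*Masked symbols.* Independently at each time, replace $Y_t$ by a blank $*_i$ with probability $q_i$, where $\sum_iq_i<1$. A word containing an unmasked symbol has gain zero, while
$$g(*_{i_1}\cdots*_{i_k})\asymp\prod_{h=1}^k(q_{i_h}\theta^2).$$
With one blank we are in the polynomial case, with $j=1$. With two or more blanks we are in the exponential case, and $\sum_i(q_i\theta^2)^s=1$. Hence every $s\in(0,1)$ occurs.

Every integer $j\ge1$ occurs too. Let the mask run through $*_1,\dots,*_j$ with geometric holding times, show one symbol, and start again. The nonempty words of positive gain are then $*_1^{n_1}\cdots*_j^{n_j}$ with all $n_i\ge1$.

*Noisy symbols.* Flip each $Y_t$ independently with probability $p\in(0,1/2)$. Then $r=2$, conditions (B) and (I) hold, and $\det R_a=\theta p(1-p)$ for both letters. Thus $s$ solves
$$2s\log\big(\theta p(1-p)\big)+\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}P(w)^{-3s}=0.$$
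The size of the BIC tree is governed by a Rényi entropy of negative order, which gives most weight to rare words.

*Generic hidden Markov models.* Consider $r\ge2$ hidden states with a positive invertible transition matrix $Q_0$ whose $2\times2$ minors are all nonzero. Let the emission probabilities $e_a(i)$ be positive. Suppose that for two letters $a,b$ the ratios $x_i=e_a(i)/e_b(i)$ are distinct, as are the products $x_ix_h$ with $i<h$. These requirements exclude a Lebesgue null set of parameters.

Take $R_a=Q_0\operatorname{diag}(e_a)$. Since $R_b^{-1}R_a$ is diagonal with simple spectrum, a common invariant subspace is a coordinate subspace. Since $R_a$ has no zero entry, that subspace is trivial. So the representation is reduced. The same argument applied to the matrices $W_a$ gives (I), and positivity gives (B). Finally, no $W_w$ vanishes, so Lemma 10(2) below puts us in the exponential case.

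## 6. Final discussion

Neither assumption of Theorem 5 can simply be dropped. Consider first the depth. In the example with one blank, take $d=o(\log n)$, the bound used by Csiszár and Talata (2006). All blank words shorter than $d$ have gain $n^{-o(1)}$. By Lemma 11, the truncation of $S^*$ has sharpness $n^{1-o(1)}$, so the depth bound itself creates a change of regime. For finite trees, Garivier (2006) showed that the BIC needs no such bound.

Consider next the source. Bailey (1976) and Morvai and Weiss (2005) proved that no rule recognizes finite-order Markov chains among all stationary ergodic processes. Therefore some ergodic source with an infinite tree has sharpness above $\sqrt n$ with probability not tending to zero.

Gurvits and Ledoux (2005) used linear algebra to decide whether a function of a given Markov chain is Markov. Theorem 4 is a quantitative statement about the case where it is not. Closest to Section 4 are two papers on other model classes. Talata (2013) studied the divergence of Markov order estimators for sources with infinite memory. Marzen and Crutchfield (2017) gave upper bounds on the number of features needed to predict a hidden Markov source, and proposed heuristic logarithmic and power laws for the size of inferred models. Theorem 8 proves laws of these two kinds for context trees, with matching lower bounds in parts (1) and (3).

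Some limits remain. We have not proved that the limit in Theorem 6(2) exists without (B), and we do not claim that $\log^3n$ is optimal. We charge for all leaves of a complete tree, and have not treated the reduced count of degrees of freedom that Galves et al. use for forbidden transitions. Finally, $K$ depends on the source, so these asymptotic results do not by themselves decide whether the Portuguese data have a finite tree.

## Appendix: Mathematical proofs

Unions and intersections of trees are trees. Hence, if $S$ maximizes $\sum_{w\in S}x(w)$ and $V$ is a competing tree,
$$\sum_{w\in S\setminus V}x(w)\ge0\ge\sum_{w\in V\setminus S}x(w).\tag{2}$$
This gives the nesting of the champion trees. Let $U(\lambda)$ be the set of suffixes of words with gain at least $\lambda$. Adding a word together with its suffixes, or removing a maximal word, shows that
$$\{w:\ g(w)>(|w|+1)\lambda\}\subset S(\lambda)\subset U(\lambda).\tag{3}$$
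In particular, $S(\lambda)\uparrow S^*$.

### Proof of Theorem 4

**Lemma 9.** *There are integers $D<D'$ and a constant $C$ such that, for every word $w$ and every $u\in A^D$,*
$$g(uw)\le C\max\{g(u'w):\ D<|u'|\le D'\}.$$

*Proof.* Put $x_u=\pi M_u$. To a letter $a$ and a word $u$ attach the bilinear form
$$\xi_{a,u}(y,z)=(x_{au}y)(x_uz)-(x_{au}z)(x_uy).$$
Call the pair of supports of $x_{au}$ and $x_u$ the *type* of $(a,u)$. There are finitely many types.

For each type, the span of the forms of that type with $|u|\ge k$ decreases in $k$, so it is eventually constant. Choose $D$ so that these spans agree at $k=D$ and $k=D+1$ for all types. Then, for some $D'$, each $\xi_{a,u}$ with $|u|=D$ is a linear combination of forms $\xi_{a',u'}$ of the same type with $D<|u'|\le D'$. The coefficients do not involve $w$.

Fix $w$ and a letter $b$, and put $y=M_{wb}\mathbf 1$ and $z=M_w\mathbf 1$. The $(a,b)$ term of $g(uw)$ is $\varphi(T,E)$, where
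$$T=x_{au}y,\qquad E=\frac{(x_{au}z)(x_uy)}{x_uz},\qquad T-E=\frac{\xi_{a,u}(y,z)}{x_uz}.$$
The term vanishes unless $x_uz>0$ and $E>0$. In that case Taylor's formula gives
$$\varphi(T,E)=\xi_{a,u}(y,z)^2\cdot\frac1{(x_uz)^2}\int_0^1\frac{(1-h)\,dh}{hT+(1-h)E}.\tag{4}$$

Replace $(a,u)$ by a pair $(a',u')$ of the same type with $|u'|\le D'$. Only finitely many vectors are involved, so $x_{au}\asymp x_{a'u'}$ and $x_u\asymp x_{u'}$ entrywise. Since $y$ and $z$ are nonnegative, the numbers $T$, $E$ and $x_uz$ change by bounded factors, uniformly in $w$. So does the weight multiplying $\xi^2$ in (4).

By the linear relation and the Cauchy–Schwarz inequality, the $(a,b)$ term of $g(uw)$ is therefore at most $C$ times the sum of the $(a',b)$ terms of the gains $g(u'w)$. All terms are nonnegative, and the lemma follows. ∎

Since $S^*$ is infinite, some $S(\lambda_0)$ with $\lambda_0\le1$ contains a word of length at least $D$. For $\lambda\le\lambda_0$, write a longest word of $S(\lambda)$ as $uw$ with $|u|=D$. Removing it leaves a tree, so $g(uw)\ge\lambda$.

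Lemma 9 gives a longer word $u'w$ with $g(u'w)\ge\lambda/C$. This word is not in $S(\lambda)$. Because $w\in S(\lambda)$, adding it with its suffixes costs at most $D'$ nodes. Hence $S(\lambda)$ is not optimal for the penalty $\lambda/(2CD')$. By nesting, $K=2CD'/\lambda_0$ works for all $\lambda\le1$. ∎

### Gains and minors

We need, as a tool, that the total gain at depth $k$ decays exponentially. Birch (1962) and Travers (2014) proved this under assumptions that we do not make. We therefore include a proof, which adapts the use of exterior squares by Benoist et al. (2019).

**Lemma 10.** *There are an integer $L$ and a number $\rho<1$ such that:*

1. *$g(w)\le C\|W_w\|^{1/2}$, and under (B) also $g(w)\le C\psi(w)$;*
2. *$\psi(w)\le C\sum_{|u|,|v|<L}g(uwv)$;*
3. *$\sum_{|w|=k}(g(w)+\psi(w))\le C\rho^k$.*

*Proof.* In the first two parts we may assume that $P(w)>0$.

(1) The minor $P(awb)P(w)-P(aw)P(wb)$ is a fixed linear function of $W_w$. So the law of the two letters surrounding $w$ is within $C\|W_w\|/P(w)^2$ of the product of its marginals. Entropy is $\frac12$-Hölder continuous, which gives the first bound. For the second, use $\varphi(x,y)\le(x-y)^2/y$. Under (B), each $P(aw)P(wb)/P(w)$ is either zero or at least $\kappa P(w)$.

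(2) Stationarity and reducedness give $\alpha\sum_aR_a=\alpha$ and $\sum_aR_a\omega=\omega$. Hence, for large $L$, the vectors $\alpha R_u$ and $R_v\omega$ with $u,v\in A^L$ already span. It follows that $\|W_w\|$ is at most $C$ times the largest absolute value of a $2\times2$ minor of $(P(uwv))_{u,v\in A^L}$.

Let $I$ be the mutual information of this table divided by $P(w)$. Product laws have zero minors, so Pinsker's inequality gives $\|W_w\|^2/P(w)^4\le CI$. The chain rule, applied in both directions, gives $P(w)I=\sum_{|u|,|v|<L}g(uwv)$.

(3) The sequence $b_k=\sum_{|w|=k}\|W_w\|^{1/2}$ is submultiplicative. By Hölder's inequality and part (2),
$$b_k=\sum_{|w|=k}P(w)^{3/4}\psi(w)^{1/4}\le C\Big(\sum_{|w|\ge k}g(w)\Big)^{1/4}\longrightarrow0.$$
So $b_k$ decays exponentially. Now apply part (1) and then part (2). ∎

For a function $x$ on words, let $\nu_x(\lambda)=\#\{w:x(w)\ge\lambda\}$. By Lemma 10(3), the words of $U(\lambda)$ have length $O(\log(1/\lambda))$. In particular, $S(\lambda)$ and $U(\lambda)$ respect the depth bound $d$ when $\lambda\ge1/(2n)$ and $n$ is large. From (3) and Lemma 10(2), for $\lambda\le1/2$,
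$$\nu_g\big(C\lambda\log(1/\lambda)\big)\le|S(\lambda)|\le|U(\lambda)|\le C\log(1/\lambda)\,\nu_g(\lambda),\tag{5}$$
$$\nu_\psi(\lambda)\le C\nu_g(\lambda/C).\tag{6}$$

### Proof of Theorem 5

**Lemma 11.** *The following hold for any depth bound $d$.*

1. *With probability $1-O(n^{-2})$, we have $\big|\sqrt{\hat g_n(w)}-\sqrt{ng(w)}\big|\le C\log^{3/2}n$ for all $|w|<d$.*
2. *If (B) holds and $S^*$ is infinite, then $\mathbb E\big(\sqrt{\hat g_n(w)}-\sqrt{ng(w)}\big)^2\le C$ for all $|w|<d$.*

*Proof.* Let $p_k=\max_{|v|=k}P(v)$. If $p_k\not\to0$, the law of $X_1^\infty$ has an atom, and by ergodicity $X$ is a periodic sequence. Otherwise $p_k$ decays exponentially, by (1).

*Counts.* We first show that, with probability $1-O(n^{-2})$,
$$\big|\sqrt{N_n(v)}-\sqrt{nP(v)}\big|\le C\log n\quad\text{for all }v.\tag{7}$$
This is clear for a periodic sequence. Otherwise choose $k_n=O(\log n)$ with $np_{k_n}\le1$. It suffices to treat $1\le k=|v|\le k_n$, since a longer word occurs no more often than its suffix of length $k_n$.

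Put $\mu=nP(v)$ and $\Sigma=\sum_{t=1}^n(M_v\mathbf 1)(Z_{t-k})$. The $t$th summand is the probability that $v$ ends at $t$, given $Z$ up to time $t-k$. Hoeffding's inequality for the occupation times of a finite irreducible chain gives $\Sigma=\mu(1+O(\sqrt{(\log n)/n}))$, simultaneously for all these $v$, with the required probability.

Apply the exponential supermartingale for indicators to each residue class of $t$ modulo $k$. For $|\beta|\le1$, with probability at least $1-ke^{-x}$,
$$\beta N_n(v)\le(e^\beta-1)\Sigma+kx\le(\beta+\beta^2)\Sigma+kx.$$
Take $\beta=\pm\min(1,(\log n)/\sqrt\mu)$ and $x=C\log n$. A union bound over $n^{O(1)}$ words gives $|N_n(v)-\mu|\le C(\sqrt\mu\log n+\log^2n)$, which implies (7).

*From counts to gains.* We use two elementary facts. First, $G(T)$ is the minimum of $\sum\varphi(T_{ab},E_{ab})$ over nonnegative tables $E$ of rank at most one. Second, for $H\ge2$ the map $x\mapsto\sqrt{\varphi(x^2,y)}$ is $C\sqrt{\log H}$-Lipschitz on $[0,\sqrt{Hy}]$. Indeed, with $z=x^2/y$, its derivative has absolute value $\sqrt z\,|\log z|/\sqrt{\varphi(z,1)}$.

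Let $\eta^2=\sum(\sqrt{T_{ab}}-\sqrt{T'_{ab}})^2$. If $E$ has rank one and $T,T'\le HE$ entrywise, Minkowski's inequality gives
$$\sqrt{G(T')}\le\Big(\sum\varphi(T_{ab},E_{ab})\Big)^{1/2}+C\eta\sqrt{\log H}.\tag{8}$$

Let $T,T'$ be the tables $(N_n(awb))$ and $(nP(awb))$, in either order. Take $E_{ab}=(T_{a\cdot}+1)(T_{\cdot b}/T_{\cdot\cdot}+1/n)$, with $0/0=0$. This table dominates the independence table of $T$, and its total is at most $T_{\cdot\cdot}+C$. Hence $\sum\varphi(T_{ab},E_{ab})\le G(T)+C$. Part (1) now follows from (7) and (8) with $H=n^2$.

*Second moments.* Under (B), each nonzero $nP(awb)$ is comparable to $nP(w)$, and the zero cells are almost surely empty in the sample. If $\eta^2\le\kappa nP(w)$ with $\kappa$ small, then the nonzero cells of both tables are comparable to $nP(w)$. In that case (8) applies with the independence table of $T$ and a constant $H$. If $\eta^2>\kappa nP(w)$, both totals, and hence both gains, are at most $C\eta^2$. In either case $|\sqrt{G(T)}-\sqrt{G(T')}|\le C\eta$.

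To bound $\mathbb E\eta^2$, it suffices to show that $\operatorname{Var}N_n(v)\le CnP(v)$. By (1), two occurrences at lag $i<|v|$ have probability at most $CP(v)p_i$, and $\sum_ip_i<\infty$. At lag $|v|+i$, the covariance is $\pi M_v(Q^i-\mathbf 1\pi)M_v\mathbf 1$. The partial sums of $Q^i-\mathbf 1\pi$ are bounded, even if $Z$ is periodic. So these covariances have partial sums $O(P(v)^2)$, which proves part (2). ∎

Put $S_\pm=S((1\pm\varepsilon)\ell/n)$ and $\hat S=\hat S_n(\ell)$, where $\ell\ge1$. Define
$$\zeta(w)=\Big(|\hat g_n(w)-ng(w)|-\frac\varepsilon4ng(w)\Big)_+,$$
and note that $\zeta(w)\le(1+4/\varepsilon)\big(\sqrt{\hat g_n(w)}-\sqrt{ng(w)}\big)^2$.

By (2), on $S_+\setminus\hat S$ the average of $ng$ is at least $(1+\varepsilon)\ell$, while the average of $\hat g_n$ is at most $\ell$. Therefore
$$\frac{\varepsilon\ell}2\,|S_+\setminus\hat S|\le\sum_{S_+\setminus\hat S}\zeta.\tag{9}$$
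Similarly, for any tree $V$ within the depth bound, the average of $ng$ on $V\setminus S_-$ is at most $(1-\varepsilon)\ell$. Therefore
$$\sum_{V\setminus S_-}(\hat g_n-\ell)\le-\frac{\varepsilon\ell}2\,|V\setminus S_-|+\sum_{V\setminus S_-}\zeta.\tag{10}$$
For $V=\hat S$, the left side is nonnegative by (2).

By Lemma 11(1) and the Borel–Cantelli lemma, almost surely for large $n$ we have $\max\zeta<\varepsilon\ell/2$ whenever $\ell\ge C\log^3n$. Then $S_+\setminus\hat S$ and $\hat S\setminus S_-$ are empty. This proves part (1).

If $S^*$ is finite, then $S(\lambda)=S^*$ for small $\lambda$. So $\hat S_n(\ell)=S^*$ on an interval $[C\log^3n,\kappa n]$. Any other tree is selected on only one side of this interval, which proves part (2).

If $S^*$ is infinite and $3KC\log^3n\le\ell\le n$, then Theorem 4 and part (1) with $\varepsilon=1/2$ give
$$\hat S_n(\ell)\subset S\Big(\frac\ell{2n}\Big)\subsetneq S\Big(\frac\ell{2Kn}\Big)\subset\hat S_n\Big(\frac\ell{3K}\Big).$$
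So a tree selected at such an $\ell$ has sharpness at most $3K$. Any other tree has sharpness at most $3KC\log^3n$. This proves part (3). ∎

### Proof of Theorem 6

The abscissa of convergence $s$ equals $\limsup\log\nu_g(\lambda)/\log(1/\lambda)$. By (5), this is the upper limit in the statement. Moreover, $\sum_{|w|=k}g(w)^\sigma\le m^{k(1-\sigma)}(C\rho^k)^\sigma$ for $0<\sigma<1$, so $s<1$.

Following Feng (2009) and Feng and Käenmäki (2011), put the matrices $W_a$ in block upper triangular form, with irreducible diagonal blocks $W_a^{(1)},\dots,W_a^{(q)}$. There is an integer $L'$ such that, for all $i$, $u$ and $v$,
$$\max_{|z|\le L'}\|W^{(i)}_{uzv}\|\ge\kappa\|W_u^{(i)}\|\,\|W_v^{(i)}\|.\tag{11}$$
Indeed, suppose that $B_1W_z^{(i)}B_2=0$ for all $z$, with $B_2\ne0$. The ranges of the matrices $W_z^{(i)}B_2$ span a nonzero invariant subspace, so $B_1=0$. Compactness of the unit sphere now gives (11).

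Let $\mathcal L=\{w:W_w\ne0\}$ and $\mathcal L_i=\{w:W_w^{(i)}\ne0\}$. These languages are closed under taking factors, and $S^*\subset\mathcal L$ by Lemma 10(1).

*First case: some $\mathcal L_i$ contains $N>L'+1$ words of one length.* By (11), any sequence of $h$ such words can be joined, with connecting words of length at most $L'$, into a word $w$ with $\psi(w)\ge\|W_w\|^2\ge\kappa^h$. The word $w$ and the lengths of the connectors determine the sequence. Hence $\nu_\psi(\kappa^h)\ge(N/(L'+1))^h$.

By (5) and (6), $|S(\lambda)|$ is at least a positive power of $1/\lambda$ for small $\lambda$. Since $|S(\lambda)|\le\gamma(C\log(1/\lambda))$, the function $\gamma$ grows exponentially.

*Second case: every $\mathcal L_i$ has at most $L'+1$ words of each length.* If $\mathcal L_i$ contains a nonempty word, then by (11) all its words extend on both sides. It is then the language of a subshift with finitely many points. So every $\mathcal L_i$ is regular. Expanding the triangular product gives
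$$\mathcal L\subset\mathcal L_1A'\mathcal L_2A'\cdots A'\mathcal L_q,$$
where $A'$ consists of the letters and the empty word.

The right side is a regular language of polynomial growth. In a deterministic automaton for it with no useless states, no state lies on two distinct simple cycles [cf. Szilard et al. (1992)]. It is therefore a finite union of families
$$w(\mathbf n)=z_0v_1^{n_1}z_1\cdots v_j^{n_j}z_j,$$
in which the $v_i$ are nonempty and distinct $\mathbf n$ give distinct words.

Let $e$ be the size of the matrices $W_a$. By treating each value $n_i<e$ as a separate family, we may assume that every free exponent ranges over $n_i\ge e$. Discard the families on which $W$ vanishes identically, and let $j$ be the largest number of free exponents that remains. Then $\gamma(k)\le Ck^j$, and $j\ge1$ because $S^*$ is infinite.

Take a remaining family with $j$ exponents, and a point $\mathbf n^0$ with $W_{w(\mathbf n^0)}\ne0$. Let $J(\mathbf n)$ be the maximum of $\|W_{w(\cdot)}\|$ on the box $\mathbf n+\{0,\dots,e\}^j$. For an $e\times e$ matrix $B$ and $k\ge e$, the Cayley–Hamilton theorem expresses $B^k$ as a linear combination of $B^{k+1},\dots,B^{k+e}$, with coefficients independent of $k$. So increasing one coordinate of $\mathbf n$ by one decreases $J$ by at most a constant factor.

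It follows that $J(\mathbf n)\ge\kappa^{n_1+\dots+n_j}$ for $\mathbf n\ge\mathbf n^0$. Counting disjoint boxes gives $\nu_\psi(\lambda)\ge\kappa(\log(1/\lambda))^j$ for small $\lambda$. By (5) and (6), $|S(\lambda)|$ satisfies a lower bound of the same order. Together with $|S(\lambda)|\le\gamma(C\log(1/\lambda))$ and $\gamma(k)\le Ck^j$, this proves both estimates. ∎

### Proof of Theorem 7

(1) Under (B), Lemma 10(1) and (6) give
$$\nu_g(C\lambda)\le\nu_\psi(\lambda)\le C\nu_g(\lambda/C).\tag{12}$$
So $s$ is also the abscissa of convergence of $\sum_w\psi(w)^\sigma$. Condition (B) also makes $\bar\psi=C\psi$ submultiplicative, for a suitable $C\ge1$.

Thus $\Pi$ exists, and it is finite by (11). It is convex, and it is strictly decreasing by Lemma 10(3). The series converges where $\Pi<0$ and diverges where $\Pi>0$. Since $s>0$, continuity gives $\Pi(s)=0$.

We now use a stopping argument like that of Falconer (1988). For $\lambda<1$, let $\Gamma$ be the set of words with $\bar\psi<\lambda$ whose proper prefixes all have $\bar\psi\ge\lambda$. Then $|\Gamma|\le m\nu_{\bar\psi}(\lambda)$. Every word is a concatenation of words of $\Gamma$, followed by one of finitely many remainders. Hence $\sum_w\bar\psi(w)^\sigma$ converges if $|\Gamma|\lambda^\sigma<1$. This is impossible for $\sigma<s$, so
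$$\nu_{\bar\psi}(\lambda)\ge\lambda^{-s}/m.\tag{13}$$
With (5), (12) and Theorem 6, this proves part (1).

(2) Define $\psi'$ like $\psi$, using only the nonzero diagonal block. In the expansion of a triangular product, a nonzero term stays in that block except for at most $q$ letters at each end. Using (B), we obtain
$$\kappa\psi'(w)\le\psi(w)\le C\max\{\psi'(w'):\ w=uw'v,\ |u|,|v|\le q\}.$$
So $\nu_{\psi'}$ and $\nu_\psi$ are related as in (12).

Let $\Lambda=\{w:\lambda\le\psi'(w)<2\lambda\}$. By (1) and (11), any sequence of $h$ words of $\Lambda$ can be joined into a word with $\psi'\ge(\kappa\lambda)^h$. Since $\psi'(wv)\le C\rho^{|v|}\psi'(w)$, two words of $\Lambda$ starting at the same position differ in length by a bounded amount. So each joined word arises from at most $C^h$ sequences. For $\sigma>s$, it follows that
$$(|\Lambda|/C)^h\le(\kappa\lambda)^{-h\sigma}\sum_w\psi'(w)^\sigma<\infty.$$
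Letting $h\to\infty$ and then $\sigma\downarrow s$ gives $|\Lambda|\le C\lambda^{-s}$. Summing over dyadic scales and using (12) and (13), we get $\nu_g(\lambda)\asymp\nu_\psi(\lambda)\asymp\lambda^{-s}$.

Since $g(uw)\le C\psi(w)$, we have $|U(\lambda)|\le C\lambda^{-s}$. Since $s<1$, we also have
$$\Delta(U(\lambda))\le\sum_{g(w)<\lambda}g(w)\le C\lambda^{1-s}.$$
Put $F(\lambda)=\min_S\{\Delta(S)+\lambda|S|\}$. This minimum is attained at $S(\lambda)$, and it is at least $\lambda\nu_g(\lambda)$. Therefore
$$F(\lambda)=\Delta(S(\lambda))+\lambda|S(\lambda)|\asymp\lambda^{1-s}.\tag{14}$$

This gives both upper bounds in part (2). The lower bound on $|S(\lambda)|$ follows from $F(H\lambda)\le F(\lambda)+H\lambda|S(\lambda)|$, with $H$ a large constant. Finally, if $|S|\le k$, then $\Delta(S)\ge F(\lambda)-\lambda k$. Choosing $\lambda^{-s}$ to be a large multiple of $k$ gives the remaining lower bound. ∎

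### Proof of Theorem 8

Write $\ell=n\lambda_n$. The next lemma controls overfitting for arbitrarily small $c$. Its proof uses a two-part code, in the manner of Barron and Cover (1991).

**Lemma 12.** *For large $n$ and any deterministic tree $S_0$ within the depth bound, there is a random variable $B_n$ such that*
$$0\le\sum_{\hat S_n\setminus S_0}(\hat g_n-\ell)\le B_n-\frac\ell2|\hat S_n\setminus S_0|,\qquad\mathbb EB_n\le Cn\Delta(S_0)+C(1+|S_0|)\log\log n.$$

*Proof.* The first inequality is (2).

*A prior for one context.* Given a law $p$ on $A$, give mass $1/2$ to $p$. For each $i\in\mathbb Z$, consider the laws $p'$ with $\mathrm{KL}(p'\|p)=2^i$ that are obtained by raising or lowering one coordinate and rescaling the others proportionally. There are at most $2m$ of them. Give each one mass $\kappa/(1+i^2)$, so that the total mass is at most one.

Let $\hat p\ll p$ be the empirical law of $N\le n$ letters, and put $\delta=\mathrm{KL}(\hat p\|p)$. We claim that some $p'$ satisfies
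$$\log\operatorname{mass}(p')+N\sum_a\hat p_a\log\frac{p'_a}{p_a}\ge\frac{N\delta}{4m}-C\log\log n.\tag{15}$$
If $N\delta\le1$, take $p'=p$. Otherwise, since $\delta=\sum_b\varphi(\hat p_b,p_b)$, the binary divergence of $\hat p_b$ from $p_b$ is at least $\delta/m$ for some $b$. Choose $i$ with $\delta/(2m)<2^i\le\delta/m$, and move $p_b$ towards $\hat p_b$ until the divergence from $p$ equals $2^i$.

The sum in (15) is an affine function of $\hat p_b$. It equals $2^i$ at $p'_b$ and increases in the direction of the move, so it is at least $2^i$. Since $2^i>1/(2mn)$, we also have $\log(1+i^2)\le N2^{i-1}+C\log\log n$. This proves (15).

*A mixture over trees.* All the following likelihoods of $X_1^n$ are conditional on the past. Let $P_n$ be the true likelihood. Let $P_n^0$ be the likelihood that uses the true conditional laws given the contexts of $S_0$. Then $\mathbb E\log(P_n/P_n^0)=n\Delta(S_0)$.

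Give each tree $S\supset S_0$ the weight $2^{-1-m|S|}$. These are Galton–Watson probabilities, so they sum to at most one. At each context of $S$, use independently the prior above, centered at the law inherited from $S_0$. Call the resulting mixture $\bar P_n$.

The maximal likelihood of $S_0$ is at least $P_n^0$. So $\sum_{S\setminus S_0}\hat g_n$ is at most the sum of the quantities $N\delta$ over the contexts of $S$. By (15), simultaneously for all $S\supset S_0$ within the depth bound,
$$\sum_{S\setminus S_0}\hat g_n\le4m\log_+(\bar P_n/P_n^0)+C(1+|S|)\log\log n.$$
Both $\bar P_n/P_n$ and $P_n^0/P_n$ have mean at most one. Hence
$$\mathbb E\log_+\frac{\bar P_n}{P_n^0}\le\mathbb E\log_+\frac{\bar P_n}{P_n}+\mathbb E\log\frac{P_n}{P_n^0}+\mathbb E\log_+\frac{P_n^0}{P_n}\le n\Delta(S_0)+2.$$
Take $S=\hat S_n\cup S_0$, and use $C\log\log n\le\ell/2$ for large $n$. ∎

By nesting and Theorem 5(1), almost surely $\hat S_n\supset S(C(\log^3n)/n)$ for large $n$. With Theorems 6 and 7, this gives the lower bounds in parts (1) and (2).

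For the upper bounds, use $\mathbb E|\hat S_n\setminus S_0|\le2\mathbb EB_n/\ell$ and Markov's inequality. In part (1), let $S_0$ consist of the words of $S^*$ of length at most $C\log n$. Then $n\Delta(S_0)\le1$ by Lemma 10(3), and $\mathbb E|\hat S_n\setminus S_0|=o((\log n)^j)$. In part (2), take $S_0=U(1/n)$. For every $\sigma\in(s,1)$, we have $|S_0|\le Cn^\sigma\log n$ and $n\Delta(S_0)\le n^\sigma\sum_wg(w)^\sigma$.

For part (3), Lemma 11(2) gives $\mathbb E\zeta(w)\le C/\varepsilon$. By (9), $\mathbb E|S_+\setminus\hat S_n|=O(|S_+|/\ell)=o(\lambda_n^{-s})$.

Next fix $0<\beta<1/2$ and put $S_0=S(\beta\lambda_n)$, which contains $S_-$. Add (10), with $V=\hat S_n\cap S_0$, to the upper bound in Lemma 12. This gives
$$0\le\sum_{\hat S_n\setminus S_-}(\hat g_n-\ell)\le-\frac{\varepsilon\ell}2|\hat S_n\setminus S_-|+\sum_{S_0}\zeta+B_n.$$
Taking expectations and using (14), we obtain
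$$\limsup_{n\to\infty}\lambda_n^s\,\mathbb E|\hat S_n\setminus S_-|\le C\varepsilon^{-1}\beta^{1-s}.$$
Letting $\beta\downarrow0$ proves the estimate in part (3). The order of $|\hat S_n|$ then follows from Theorem 7(2) and Markov's inequality. ∎
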